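# Outlier Strength Meets Stein's Identity: One Algorithm with the Exact Minimax Exponent for Every Histogram of Outlier Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear regression with Gaussian noise and two kinds of outliers. Some responses are shifted by amounts that may depend on the design, and $k$ further responses are overwritten by an adversary who sees everything. For every histogram of shift sizes and every $k$, we determine the exact exponent of the minimax error. It is the value of an obstacle problem for subharmonic functions in the plane. A single polynomial-time estimator attains all these exponents at once, without knowing the number of shifts, their sizes, or $k$. It runs iterative hard thresholding with a score function chosen from the data, using a bound on the bias that Stein's identity makes observable. When $k$ is known and the shifts are not vanishingly small, the same bound gives confidence balls whose radius has the optimal exponent. We also find the exponent of the signal strength needed for almost full support recovery.

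## 1 Introduction

A large outlier is easier to neutralize than a moderate one. This paper determines how much easier, in the model

$$Y=X\beta^*+\theta^*+\omega+\xi .\tag{1.1}$$

Here $X\in\mathbb R^{n\times p}$, the vector $\beta^*$ is $s$-sparse with $1\le s\le p$, and $\xi\sim\mathcal N(0,\sigma^2I_n)$. The sparse vector $\theta^*$ holds the *shifts*. It may depend on $X$ in any way, but $\xi$ is independent of $(X,\theta^*)$. The vector $\omega$ has at most $k$ nonzero entries and may depend on everything. The case $k=0$ is the classical mean-shift model, and the case $\theta^*=0$ is fully adversarial response contamination.

Throughout, we write

$$d=s\log(ep/s),\qquad r=\sqrt{d/n},\qquad T=\sqrt{\log(n/d)} .$$

Thus $\sigma r$ is the minimax rate without outliers. Shift sizes affect the polynomial order of the error on the scale $\sigma T$.

### 1.1 Literature review

**Contaminated sparse regression.** Penalizing the outlier vector (She and Owen, 2011) gives the error $\sigma(r+\epsilon)$ up to logarithms, where $\epsilon$ is the outlier fraction (Dalalyan and Thompson, 2019; Minsker et al., 2024). Outliers that are large enough to be identified one by one can be removed, which gives oracle behavior (Fan et al., 2018).

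Our starting point is the work of Liu and Yang (2026), who obtain both conclusions for a two-stage hard thresholding algorithm. Their oracle theorem requires every outlier to exceed a large multiple of $\sigma\sqrt{\log n}$. Their lower bounds place no condition on outlier sizes.

**Mean-shift contamination.** Consider the location model with unrestricted shifts. The minimax rate improves on $n^{-1/2}+\epsilon$ only by logarithms (Carpentier et al., 2021; Kotekal and Gao, 2024). Diakonikolas, Iakovidis, Kane and Liu (2026) treat other noise laws. Diakonikolas, Gao, Kane, Pensia and Xie (2026) find a logarithmic gain in regression with randomly located outliers.

For an atom separated by a fixed gap in a compactly supported Gaussian mixture, Nguyen et al. (2026) obtain the subpolynomial rate $\exp\{-\Theta(\log n/\log\log n)\}$. Wang et al. (2026) show that confidence intervals cannot adapt to an unknown $\epsilon$ without loss when the shifts are unrestricted.

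### 1.2 Motivation and inspiration

Liu and Yang ask how the strength of the outliers affects the recovery of $\beta^*$, and whether an estimator can exploit it adaptively and optimally. The results above settle two extremes, where sizes are polynomially useless and where they reveal the outliers. To our knowledge, the exponent between these extremes has not appeared in the literature, even for $p=1$. Outliers also come in several sizes at once, so a condition on the smallest one loses most of the information. We therefore ask:

> *Given any histogram of outlier sizes, what is the best possible accuracy? Can one efficient estimator reach it without being given the histogram?*

The distinction between $\theta^*$ and $\omega$ is needed for this question. Samples from two coefficient vectors at distance $c\sigma\epsilon$ can be coupled to differ in at most $\epsilon n$ responses, as in Chen et al. (2018). An adversary who sees the noise can replace those responses by a common huge value. So size carries no guarantee for outliers that depend on the noise.

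We build on several earlier ideas.

- The calibration on the scale $\sqrt{\log n}$ follows Donoho and Jin (2004).
- Convex duality between estimators and least favorable priors is developed by Donoho and Liu (1991) and Polyanskiy and Wu (2019).
- Matching many contaminated laws at once for Fano's inequality appears in Diakonikolas, Gao, Kane, Pensia and Xie (2026).
- Squares serve as certificates for positive measures in de Castro and Gamboa (2012).
- We also use Stein's (1981) identity and a selection rule of Goldenshluger and Lepski (2011).

### 1.3 Main contributions

- **The exact exponent.** For every histogram class, the minimax error is $\sigma r^{\mathcal E+o(1)}$, where $\mathcal E$ is defined in (3.2). The classes allow one-sided, bounded and multi-scale shifts, and a small constant outlier fraction (Theorems 2 and 3).
- **Adaptation at no cost in the exponent.** One polynomial-time estimator, which is told nothing about $\theta^*$ or $\omega$, attains $\mathcal E$ in all classes (Theorem 2).
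- **Inference and selection.** The algorithm computes a valid bound on its own error (Corollary 1). The same exponent governs support recovery (Corollary 2 and Theorem 4).

Table 1 gives examples. In it, the fraction of shifts is $r^{\gamma+o(1)}$ and $(k\vee d)/n=r^{\kappa+o(1)}$. We also write

$$F(x)=\frac4\pi\int_0^{x\wedge1}\sqrt{1-t^2}\,dt .$$

| Information on the shifts | Minimax exponent $\mathcal E$ |
|---|---|
| None | $\min(\gamma,\kappa,1)$ |
| All at least $\rho\sigma T$ in size, with $\gamma<\kappa\le1$ | $\gamma+(\kappa-\gamma)F\big(\pi\rho/(2\sqrt{\kappa-\gamma})\big)$ |
| A constant fraction, all at least $\sigma T/2$ in size, with $k=0$ | between $0.884$ and $0.903$ |
| Any histogram | the value of (3.2) |

*Table 1. The same estimator attains every row.*

### 1.4 Organization of the paper

Section 2 describes the algorithm and Section 3 states the guarantees. Section 4 computes the exponent in an example, and Section 5 discusses limitations. All proofs are in the appendices.

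**Notation.** We write $X_i$ for the rows of $X$, $\|\cdot\|$ for the Euclidean norm, and $\varphi$ for the standard normal density. Put $N=\log(1/r)=T^2/2$, so that $\varphi(Tt)=r^{t^2}/\sqrt{2\pi}$. Complex numbers are written $z=x+iy$. Constants $C,c$ do not depend on $n$, and inequalities are asserted for large $n$. "With high probability" means with probability tending to one, uniformly over the class considered. We take $\sigma$ as known and rescale so that $\sigma=1$ from now on.

## 2 Two-stage Algorithm

The inputs are the data, $s$, and the design constant $M$ of Assumption 1 below. Put

$$c_0=\frac1{8M^2},\qquad s'=(1+\lceil4M^4\rceil)s,\qquad t_0=\lceil T^3\rceil .$$

Let $H$ keep the $s'$ largest entries of a vector in absolute value, or all entries if $p\le s'$. For a score $\psi:\mathbb R\to\mathbb R$, applied entrywise, one step is

$$\mathsf S_\psi(\beta)=H\Big(\beta+\frac1{Mn}X^\top\psi(Y-X\beta)\Big).$$

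### 2.1 The first stage: dynamic trimming

This stage uses decreasing thresholds, as in Ndaoud (2020) and Liu and Yang (2026). Start from $\beta^0=0$ and $\lambda_0=\|Y\|\vee\sqrt T$, and iterate:

- **Step 1.1.** Set $\beta^{t+1}=\mathsf S_\psi(\beta^t)$ with $\psi(x)=x\,\mathbf 1(|x|\le\lambda_t)$.
- **Step 1.2.** Set $\lambda_{t+1}=(1-c_0)\lambda_t\vee\sqrt T$.

Stop $t_0$ iterations after the threshold reaches $\sqrt T$, and call the output $\widehat\beta$.

### 2.2 The second stage: iteration with a data-driven score

For a score $\psi$, write

$$g=\psi*\varphi,\qquad \chi(t)=t\psi(t)-\psi'(t).$$

A residual with mean $t$ contributes $g(t)$ to the expected score. Stein's identity gives

$$(\chi*\varphi)(t)=t\,g(t).\tag{2.1}$$

Suppose that $tg(t)\ge0$ for all $t$. Then the average of $\chi$ over the residuals estimates the average of $|t|\,|g(t)|$ over their means. This bounds the bias caused by all shifts that are not tiny, wherever they lie. We constrain the sign of $g$ only, and leave $\psi$ free to oscillate.

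Let $\mathcal F$ be the space of $C^1$ functions on $\mathbb R$ that vanish outside $[-T^2,T^2]$ and are polynomials of degree at most $T^5$ inside. With $h=T^{-11}$, let $\Psi$ be the set of $\psi\in\mathcal F$ such that

$$|g(t)-t|\le \frac{|t|}T+r^2\quad(|t|\le h),\qquad\quad t\,g(t)\ge-r^2\quad(t\in\mathbb R).\tag{2.2}$$

For $R=Y-X\beta$ and $\tau\ge r^2$, define

$$B_\tau(\psi,\beta)=\Big|\frac1n\sum_i\chi(R_i)\Big|+r\Big\{\frac1n\sum_i(\psi^2+\chi^2)(R_i)\Big\}^{1/2}+\tau\big(1+\|\psi\|_\infty+\|\chi\|_\infty\big).$$

The three terms account for the shifts, the noise and the adversary. The set $\Psi$ is convex, and $B_\tau$ is convex in $\psi$.

For each $\tau$ in the grid $\{2^jr^2:j\ge0\}\cap(0,2]$, start from $\beta^0=\widehat\beta$ and iterate for $0\le t<2t_0$:

- **Step 2.1.** Choose $\psi^t\in\arg\min_{\psi\in\Psi}B_\tau(\psi,\beta^t)$.
- **Step 2.2.** Set $\beta^{t+1}=\mathsf S_{\psi^t}(\beta^t)$.

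Then set

$$\beta_\tau=\beta^{2t_0},\qquad D_\tau=T^{25}\max_{t_0\le t<2t_0}B_\tau(\psi^t,\beta^t).$$

If $\Psi$ is empty, or some iterate is farther than $T^{-25}$ from $\widehat\beta$, abort the run and set $\beta_\tau=\widehat\beta$ and $D_\tau=\infty$.

The final estimator is $\tilde\beta=\beta_{\hat\tau}$, where $\hat\tau$ minimizes

$$Q(\tau)=D_\tau+\max_{\tau'\ge\tau}\big(\|\beta_\tau-\beta_{\tau'}\|-D_{\tau'}\big)_+ .$$

**Remark 1 (Computation).** The proofs use only two properties of Step 2.1: that $\psi^t\in\Psi$, and that its objective is at most a constant times that of the score $\psi^\circ$ in Lemma 6. That score has $\|\psi^\circ\|_\infty\le r^{-2}$ and satisfies (2.2) with $r^3$ in place of $r^2$.

We may therefore work on a grid of mesh $r^7$ in $[-2T^2,2T^2]$ that contains $\pm h$. On the grid, impose $|\psi|\le2r^{-2}$, impose (2.2) with $r^2/2$, and evaluate the sup norms. Markov's inequality for polynomials controls the values between grid points, and $tg(t)$ is negligible outside the interval. This is a strictly feasible second-order cone program with $O(T^5)$ variables. The total running time is polynomial in $n$, $p$ and $\log(2+\|Y\|)$.

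## 3 Theoretical Guarantees

**Assumption 1 (Design).** The rows $X_i$ are i.i.d. For a constant $M\ge1$ and every unit vector $v$,

$$\mathbf E(X_iv)^2\ge1/M,\qquad \mathbf E\exp\{(X_iv)^2/M\}\le2 .$$

The matrix $\Sigma=\mathbf EX_i^\top X_i$ is unknown and has spectrum in $[1/M,M]$. The rows need not be centered, so the location model $X_i\equiv1$ is included.

Fix closed intervals $J_1,\dots,J_L\subset\mathbb R$ with nonempty interiors. They may overlap or be unbounded. Given budgets $m_1,\dots,m_L$ and $k$, the *histogram class* $\mathcal M$ consists of all laws of the form (1.1) in which the support of $\theta^*$ splits into sets $O_1,\dots,O_L$ with

$$|O_l|\le m_l,\qquad \theta_i^*\in TJ_l\quad(i\in O_l).$$

**Assumption 2 (Scaling).** As $n\to\infty$, we have $r\to0$ and

$$\epsilon_l:=\frac{m_l}n=r^{\gamma_l+o(1)},\qquad \tau_*:=\frac{k\vee d}n=r^{\kappa+o(1)},$$

with $\gamma_l\ge0$ and $\kappa\in(0,2]$. We have $\gamma_l>0$ whenever $0\in J_l$. Finally, $\sum_l\epsilon_l\le\epsilon_0$, where $\epsilon_0>0$ depends only on $M$.

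The conditions $\kappa>0$ and $\gamma_l>0$ exclude only classes for which (3.2) below equals zero. The choice $k=0$ corresponds to $\kappa=2$.

Define

$$w(t)=\min\Big\{\kappa,\ 1+\frac{t^2}2,\ \min_l\Big(1+\frac{\gamma_l+\operatorname{dist}(t,J_l)^2}2\Big)\Big\},\qquad q(x)=\sup_{t\in\mathbb R}\{w(t)-(t-x)^2\}.$$

Call a subharmonic function $u$ on $\mathbb C$ *admissible* if

$$u(x+iy)\le y^2+q(x)\ \text{ on }\mathbb C,\qquad u\le\gamma_l\ \text{ on each }J_l .\tag{3.1}$$

The exponent of the class is

$$\mathcal E=\sup\{u(0):u\text{ admissible}\}.\tag{3.2}$$

To read this definition, consider a score with $g(0)=0$ and $g'(0)=1$ that achieves error $r^{\mathcal E}$. Bounds on its variance and on its sensitivity to $\omega$ amount to $|\psi(Tt)|\lesssim r^{\mathcal E-w(t)}$. A bound on its bias amounts to $|g|\lesssim r^{\mathcal E-\gamma_l}$ on $TJ_l$. The function $g$ is entire, so $\mathcal E+N^{-1}\log|g(Tz)/(Tz)|$ is subharmonic, and the two requirements become (3.1).

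We need the following properties of the design, which are analogous to Proposition 1 of Liu and Yang (2026). Let $\mathcal V$ be the set of unit vectors with at most $3s'$ nonzero entries.

**Proposition 1 (Restricted isometry and incoherence).** *Suppose Assumption 1 holds and $r\to0$. With high probability, for all $v\in\mathcal V$ and all $I\subset[n]$:*

*(a) $\big|\|Xv\|^2/n-v^\top\Sigma v\big|\le\sqrt r$.*

*(b) $\frac1n\sum_{i\in I}(X_iv)^2\le C_M\big\{r^2T+\frac{|I|}n\log\frac{en}{|I|}\big\}$, where $C_M$ depends only on $M$.*

*(c) $\frac1n\sum_{i\in I}|X_iv|\le CT(|I|/n+r^2)$, and at most $d$ indices satisfy $|X_iv|>T^2$.*

### 3.1 Property of the first stage

**Theorem 1 (Initial estimation).** *Under Assumptions 1 and 2, $\|\widehat\beta-\beta^*\|\le e^{-T/50}$ with high probability.*

This error is subpolynomial in $r$. It is smaller than every negative power of $T$, which is all that the second stage needs.

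### 3.2 Property of the two-stage estimator

**Theorem 2 (Simultaneous attainment of all exponents).** *For every histogram class satisfying Assumptions 1 and 2, and every $\delta>0$,*

$$\sup_{\mathbf P\in\mathcal M}\mathbf P\big(\|\tilde\beta-\beta^*\|>r^{\mathcal E-\delta}\big)\to0 .$$

The estimator does not depend on the intervals, the budgets, $k$ or $\delta$. A given sequence of outlier vectors belongs to many classes, and $\tilde\beta$ enjoys the exponent of each of them.

Let $\tau^\circ$ be the smallest grid point that is at least $\tau_*$. It is available whenever the budget $k$ is known.

**Corollary 1 (Adaptive confidence ball).** *In the setting of Theorem 2, suppose that every nonzero shift exceeds $2T^{-11}$ in absolute value. Then, with high probability,*

$$\|\beta_{\tau^\circ}-\beta^*\|\le D_{\tau^\circ}\le r^{\mathcal E-\delta}.$$

The radius $D_{\tau^\circ}$ is computed from the data. So once tiny shifts are excluded, confidence sets also adapt to the number and sizes of the shifts, in contrast with the unrestricted setting of Wang et al. (2026).

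**Corollary 2 (Selection error).** *In the setting of Theorem 2, suppose the nonzero entries of $\beta^*$ are at least $\beta_{\min}$ in absolute value, where $\beta_{\min}\sqrt s=r^{\alpha+o(1)}$ and $\alpha<\mathcal E$. Then $\widehat S=\{j:|\tilde\beta_j|\ge\beta_{\min}/2\}$ satisfies $|\widehat S\triangle\operatorname{supp}(\beta^*)|=o(s)$ with high probability.*

### 3.3 Minimax lower bounds

The next two theorems hold for each design law satisfying Assumption 1. The estimator may know the class and may use unlimited computation.

**Theorem 3 (Estimation lower bound).** *Under Assumptions 1 and 2, for every $\delta>0$,*

$$\inf_{\check\beta}\sup_{\mathbf P\in\mathcal M}\mathbf P\big(\|\check\beta-\beta^*\|\ge r^{\mathcal E+\delta}\big)\to1 .$$

*This remains true if all nonzero shifts must be at least $1/2$ in absolute value.*

Hence the exponents in Theorem 2 and Corollary 1 cannot be improved in any class.

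**Theorem 4 (Selection lower bound).** *Suppose in addition that $p\ge4s$, $p\to\infty$, and $\beta_{\min}\sqrt s=r^{\alpha+o(1)}$ with $\alpha>\mathcal E$. Restrict $\mathcal M$ to coefficient vectors whose nonzero entries are at least $\beta_{\min}$. Then*

$$\inf_{\check S}\sup_{\mathbf P}\mathbf P\big(|\check S\triangle\operatorname{supp}(\beta^*)|>s/4\big)\to1 .$$

## 4 An Explicit Example

Consider the usual condition on the smallest outlier. Take $J_1=[\rho,\infty)$ and $J_2=-J_1$ with $\rho>0$, and $\gamma_1=\gamma_2=\gamma<\kappa\wedge1$. For $a>\gamma$, put

$$\mathcal S(a)=\gamma+(a-\gamma)\,F\Big(\frac{\pi\rho}{2\sqrt{a-\gamma}}\Big).$$

**Proposition 2.** *We have $\mathcal S(\kappa\wedge1)\le\mathcal E\le\mathcal S(\max w)$. In particular, $\mathcal E=\mathcal S(\kappa)$ when $\kappa\le1$.*

For example, take $k=0$ and a constant fraction of shifts. Then $\gamma=0$ and $\max w\le1+\rho^2/8$, and $\rho=1/2$ gives $0.884\le\mathcal E\le0.903$. In fixed dimension, the error is at most $n^{-0.442}$ when the shifts exceed $\frac12\sqrt{\log n}$. It is $n^{-1/2+o(1)}$ when they exceed $\frac2\pi\sqrt{\log n}$. Both sizes are well below the largest noise value, which is about $\sqrt{2\log n}$.

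**Remark 2 (Why the score oscillates).** Hard, soft and SCAD thresholding of residuals all correspond to odd scores with $t\psi(t)\ge0$. Any such score satisfies, for $b>0$,

$$g(b)=e^{-b^2/2}\,\mathbf E\{\psi(\xi_1)\sinh(b\xi_1)\}\ge b\,e^{-b^2/2}g'(0).$$

In the location model with shifts equal to $\rho T$, the normalized bias of its estimating equation is therefore at least $r^{\gamma+\rho^2+o(1)}$. In the example above this is $r^{1/4+o(1)}$, while the optimal error is at most $r^{0.884}$.

## 5 Discussion

For histogram classes, the obstacle problem (3.2) describes the polynomial effect of outlier strength exactly, and ignorance of the outliers costs nothing in the exponent.

Several limitations remain.

- We do not determine the factor $r^{o(1)}$. In particular, we do not recover the exact oracle property that Liu and Yang (2026) prove for very large outliers.
- We assume Gaussian noise with known $\sigma$, whereas they allow sub-Gaussian noise. Departures from normality of total variation $o(k/n)$ per observation can be absorbed into $\omega$.
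- The sparsity $s$ is an input, and the total outlier fraction must be below a small constant.
- The powers of $T$ in the algorithm were chosen to keep the proofs short. We make no claim about performance at practical sample sizes.

## Appendix A. Proof of Proposition 1

Take a $1/4$-net of the unit sphere on each support of size $3s'\wedge p$. There are at most $e^{Cd}$ points in all. It suffices to prove (a) and (b) on these points, up to a factor of two.

For (a), the variables $(X_iv)^2$ are subexponential. Bernstein's inequality and a union bound give failure probability at most $2e^{Cd-cnr}$. This tends to zero because $nr=d/r$.

For (b), Markov's inequality gives $\mathbf P\{\sum_{i\in I}(X_iv)^2>Mt\}\le2^{|I|}e^{-t}$. Take $t=dT+3|I|\log(en/|I|)$. The sum over all $I$ and all net points is at most $e^{Cd-dT}\sum_j(2/e^2)^j\to0$.

For (c), put $\iota=(|I|/n)\vee r^2$. The bound in (b) is at most $C\iota T^2$, so the first claim follows from Cauchy–Schwarz. If $\lceil d\rceil$ indices had $|X_iv|>T^2$, then (b) would give $r^2T^4\le Cr^2T^2$, which is false. ∎

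## Appendix B. Proof of Theorem 1

### B.1 Preliminary

In Appendices B and D we work on the event of Proposition 1. For an $s'$-sparse $\beta$, write

$$\Delta=\beta^*-\beta,\qquad a=X\Delta,\qquad R=Y-X\beta .$$

Let $O$ and $A$ be the supports of $\theta^*$ and $\omega$. For $e\in\mathbb R^n$, define the seminorm

$$[e]=\sup_{v\in\mathcal V}\frac1n|v^\top X^\top e| .$$

By Proposition 1(a), $[e]\le\sqrt{2M/n}\,\|e\|$.

By Proposition 1(b), there is $\iota_0=\iota_0(M)>0$ such that

$$\frac1n\sum_{i\in I}(X_iv)^2\le\frac{c_0}4\qquad(v\in\mathcal V,\ |I|\le2\iota_0n).\tag{B.1}$$

Put $c_1=\sqrt{\iota_0/(8M)}$. We fix $\epsilon_0\le\iota_0/2$ so that $16\sqrt{M\epsilon_0}\le c_0c_1$.

**Lemma 1 (One step).** *For every score $\psi$ and every $s'$-sparse $\beta$,*

$$\|\mathsf S_\psi(\beta)-\beta^*\|\le(1-4c_0)\|\Delta\|+2[\psi(R)-a].$$

*Proof.* This is the usual argument for hard thresholding with an enlarged sparsity (Jain et al., 2014). Let $b$ be the vector before thresholding, $S^+$ the retained set, and $S^*=\operatorname{supp}(\beta^*)$. Let $E$ be the norm of $b-\beta^*$ restricted to $S^+\cup S^*\cup\operatorname{supp}(\beta)$. Proposition 1(a) gives

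$$E\le(1-M^{-2}+\sqrt r)\|\Delta\|+[\psi(R)-a].$$

If $S^*\setminus S^+$ is nonempty, then $S^+\setminus S^*$ contains at least $s'-s$ entries of $b$, each as large as any discarded entry. Hence $\|b_{S^*\setminus S^+}\|\le\sqrt{s/(s'-s)}\,E\le E/(2M^2)$. The new error is therefore at most $(1+1/(2M^2))E$, which gives the claim. ∎

### B.2 Induction

Put

$$\xi_i^\sharp=\xi_i\mathbf 1(|\xi_i|>\sqrt T/2),\qquad \xi_i^\circ=(\xi_i-\xi_i^\sharp)\mathbf 1(i\notin O).$$

Given $(X,\theta^*)$, the $\xi_i^\circ$ are independent, centered and 1-sub-Gaussian. The net of Appendix A then gives $[\xi^\circ]\le rT$ with high probability. Since $\mathbf E(\xi_i^\sharp)^2\le Ce^{-T/16}$, we also have $\|\xi^\sharp\|\le\sqrt n\,e^{-T/40}$ and $\|\xi\|\le2\sqrt n$ with high probability.

We show by induction that $\|\beta^t-\beta^*\|\le c_1\lambda_t$.

For $t=0$, restrict (1.1) to the rows outside $O\cup A$. Proposition 1(a) and (B.1) give

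$$\|\beta^*\|\le\sqrt{2M}\,(\|Y\|/\sqrt n+2)\le c_1\lambda_0 .$$

Now suppose $\|\Delta\|\le c_1\lambda$ with $\lambda\ge\sqrt T$. Put

$$I=\{i:|a_i|>\lambda/2\},\qquad O'=\{i\in O:|\theta_i^*|\le2\lambda\},\qquad e_i=R_i\mathbf 1(|R_i|\le\lambda)-a_i .$$

Then $|I|\le4\|a\|^2/\lambda^2\le\iota_0n$. We claim that

$$|e_i-\xi_i^\circ|\le4|a_i|\mathbf 1_{I\cup O}(i)+4|\xi_i^\sharp|+2\lambda\mathbf 1_{A\cup O'}(i).$$

The left side is always at most $3\lambda/2+|a_i|$, which settles $i\in I\cup A\cup O'$. For the other indices there are two cases.

- Let $i\notin O$. If $|R_i|\le\lambda$, then $e_i-\xi_i^\circ=\xi_i^\sharp$. Otherwise $|\xi_i|>\lambda/2\ge|a_i|=|e_i|$.
- Let $i\in O$. If $|R_i|>\lambda$, then $e_i=-a_i$. Otherwise $|\xi_i|>\lambda/2$ and $|e_i|\le3\lambda/2$.

This proves the claim. Lemma 1, (B.1) and Cauchy–Schwarz now bound the next error by

$$(1-2c_0)\|\Delta\|+Ce^{-T/40}+4\lambda\sqrt{2M|A\cup O'|/n}.\tag{B.2}$$

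Since $|A\cup O'|\le2\epsilon_0n$, this is at most $(1-c_0)c_1\lambda$, and the induction is complete.

Once $\lambda=\sqrt T$, the set $O'$ meets only those $O_l$ with $0\in J_l$. Assumption 2 then gives $|A\cup O'|/n\le r^c$. Iterating (B.2) another $t_0$ times proves the theorem. ∎

## Appendix C. Properties of the Obstacle Problem

**Lemma 2.**

*(a) The functions $w$ and $q$ are $\sqrt2$-Lipschitz with values in $[\kappa\wedge1,\kappa]$, and $q(0)=\kappa\wedge1$.*

*(b) For each $t$ there is $x$ with $q(x)+(x-t)^2=w(t)$. In particular, $|x-t|\le\sqrt2$.*

*(c) We have $0<\mathcal E\le\kappa\wedge1$, and $\mathcal E\le\gamma_l$ whenever $0\in J_l$.*

*Proof.* (a) A quadratic term in $w$ is active only where its value is at most $2$, and there its slope is at most $\sqrt2$. The bounds pass from $w$ to $q$. The value of $q(0)$ follows from $w(t)\le\kappa\wedge(1+t^2/2)$.

(b) The function $w(t)-t^2$ is an infimum of concave functions. If $-2x$ is a supergradient at $t$, then $t$ attains the supremum defining $q(x)$.

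(c) The upper bounds follow from (3.1) at the origin. Let $c$ be the minimum of $\kappa\wedge1$ and the numbers $\gamma_l+\operatorname{dist}(0,J_l)^2$. Then $c>0$, and the harmonic function $c+y^2-x^2$ is admissible. ∎

**Lemma 3 (Propagation).** *For all $\ell,\eta\in(0,1)$ there is $\varrho>0$ with the following property. Let $u\le y^2+3$ be subharmonic on $\mathbb C$. Suppose $u\le\gamma$ on a closed real interval of length at least $\ell$, where $\gamma\ge0$. Then $u\le\gamma+\eta$ within distance $\varrho$ of that interval.*

*Proof.* Each point $x_0$ of the interval is an endpoint of a subinterval of length $\ell/2$. Consider the disc of radius $\ell/2$ about $x_0$, slit along that subinterval. By the maximum principle, $u$ is at most $\gamma$ plus four times the harmonic measure of the circle in this domain. The domain is simply connected, so $x_0$ is a regular boundary point (Ransford, 1995, Chapter 4). Hence the harmonic measure tends to zero at $x_0$, at a rate depending only on $\ell$. ∎

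## Appendix D. Proof of Theorem 2 and Corollaries 1 and 2

We first show that $B_\tau$ bounds the effect of every score in $\Psi$. We then construct one score for which $B_\tau$ is small. Put $\zeta_i=a_i+\theta_i^*$, so that $R_i=\zeta_i+\xi_i+\omega_i$.

### D.1 Uniform concentration

Let $\mathcal F'$ be the space of continuous functions that vanish outside $[-T^2,T^2]$ and are polynomials of degree at most $T^5+1$ inside. It contains $\psi$ and $\chi$ for every $\psi\in\mathcal F$. For $f\in\mathcal F'$, put

$$Z_i=f(R_i)-(f*\varphi)(\zeta_i),\qquad \hat S^2=\frac1n\sum_if(R_i)^2,\qquad S^2=\frac1n\sum_i(f^2*\varphi)(\zeta_i).$$

**Lemma 4.** *With high probability, for all $f\in\mathcal F'$ and all $s'$-sparse $\beta$ with $\|\Delta\|\le1$,*

$$[Z]+\Big|\frac1n\sum_iZ_i\Big|\le CT^{10}\big(r\hat S+\tau_*\|f\|_\infty\big),\qquad r\hat S\le rS+CT^4\tau_*\|f\|_\infty .$$

*Proof.* By homogeneity, take $\|f\|_\infty=1$. Markov's inequality for polynomials shows that $f$ is $CT^8$-Lipschitz. Condition on $(X,\theta^*)$, and first replace $\omega$ by zero.

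Fix $f$, $\Delta$ and $v\in\mathcal V$. By Proposition 1(c), the indices with $|X_iv|>T^2$ contribute at most $CTr^2$ to $n^{-1}\sum_i(X_iv)Z_i$. Apply Bernstein's inequality to the remaining terms, to $\sum_iZ_i$, and to $\sum_if(R_i)^2$. With probability at least $1-6e^{-dT^8}$,

$$\Big|\frac1n\sum_i(X_iv)Z_i\Big|+\Big|\frac1n\sum_iZ_i\Big|\le C(T^6rS+T^{10}r^2),\qquad|\hat S^2-S^2|\le C(T^4rS+T^8r^2).$$

Take $r^5$-nets for $f$ in sup norm, and for $\Delta$ and $v$ on each possible support. Their product has at most $e^{CdT^7}$ points. Moving to the nearest net point changes each average above, including $S^2$, by at most $CT^8r^5$. So the bounds hold uniformly.

By Proposition 1(c), restoring $\omega$ changes each left side by at most $CT\tau_*$. The second bound then reads $|\hat S^2-S^2|\le\alpha S+\alpha^2$ with $\alpha=CT^4\sqrt{\tau_*}$. This implies $|\hat S-S|\le2\alpha$. Both claims follow because $r\sqrt{\tau_*}\le\tau_*$. ∎

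### D.2 The objective bounds the error

Let $O_0=\{i:0<|\theta_i^*|\le2h\}$.

**Lemma 5.** *On the event of Lemma 4, for all $\psi\in\Psi$, all $\tau\ge\tau_*$, and all $s'$-sparse $\beta$ with $\|\Delta\|\le h/T^2$,*

$$\|\mathsf S_\psi(\beta)-\beta^*\|\le(1-2c_0)\|\Delta\|+CT^{23}B_\tau(\psi,\beta)+|O_0|/n .$$

*Proof.* Write $B=B_\tau(\psi,\beta)$, and note that $B\ge r^2$. Applying Lemma 4 to $\psi$ and $\chi$, and using (2.1), gives

$$[\psi(R)-g(\zeta)]\le CT^{10}B,\qquad\frac1n\sum_i\zeta_ig(\zeta_i)\le CT^{10}B.\tag{D.1}$$

Let $I=\{i:|a_i|>h\}$. Proposition 1(c) gives $|I|\le d$. We use (2.2) in three cases.

- If $|\zeta_i|>h$, then $i\in O\cup I$ and $|g(\zeta_i)|\le\{\zeta_ig(\zeta_i)+2r^2\}/h$.
- If $|\zeta_i|\le h$ and $i\notin O$, then $|g(\zeta_i)-a_i|\le|a_i|/T+r^2$.
- If $|\zeta_i|\le h$ and $i\in O$, then $i\in O_0\cup I$ and $|g(\zeta_i)|\le3h$.

Therefore

$$|g(\zeta_i)-a_i|\le|a_i|\Big(\frac1T+\mathbf 1_{O\cup I}(i)\Big)+3h\mathbf 1_{O_0\cup I}(i)+\frac{\zeta_ig(\zeta_i)+3r^2}h,$$

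and all three terms are nonnegative. Multiply by $|X_iv|/n$ and sum over $i$.

The first term contributes at most $c_0\|\Delta\|$, by (B.1) and Proposition 1(a). The second contributes at most $|O_0|/(2n)+r^2$, by Proposition 1(c).

For the third term, the indices with $|X_iv|\le T^2$ contribute at most $CT^{12}B/h$, by (D.1). The at most $d$ other indices contribute at most $CTr^2(\|\chi\|_\infty+1)/h\le CTB/h$.

Lemma 1 completes the proof. ∎

### D.3 A score from a subharmonic function

We use the following case of Theorem 4.4.2 of Hörmander (1990). Let $\Phi$ be subharmonic on $\mathbb C$ and let $\int|f|^2e^{-\Phi}<\infty$. Then $\partial v/\partial\bar z=f$ has a solution with

$$\int|v|^2e^{-\Phi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\Phi}.$$

**Lemma 6.** *Fix $\delta\in(0,\mathcal E)$ and put $D=r^{\mathcal E-\delta}$. There is a deterministic $\psi^\circ\in\mathcal F$ that satisfies (2.2) with $r^3$ in place of $r^2$, and*

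$$|\psi^\circ(Tt)|+|\chi^\circ(Tt)|\le Dr^{-w(t)}\quad(t\in\mathbb R),\qquad|tg^\circ(t)|\le Dr^{-\gamma_l}\quad(\operatorname{dist}(t,TJ_l)\le1).\tag{D.2}$$

*Proof.* Put $\eta=\delta/10$.

**Step 1: regularization.** Take an admissible $u$ with $u(0)\ge\mathcal E-\eta$. Replace it by $u\vee0$, and then average $u(z)$ and $u(\bar z)$. We may thus assume that $0\le u\le y^2+2$ and that $u$ is even in $y$.

Convolve $u$ with a smooth radial probability kernel of small fixed radius. The result $u_1\ge u$ is smooth and subharmonic, with $|\nabla u_1|\le C(1+y^2)$. By Lemmas 2(a) and 3, the radius can be chosen so that $u_1\le y^2+q(x)+\eta$ everywhere, and $u_1\le\gamma_l+\eta$ within a fixed distance of each $J_l$.

Define the subharmonic function

$$U=(1-2\eta)u_1+\eta(y^2-x^2).$$

It satisfies $|\nabla U|\le C(1+|z|)^2$ and $U(0)\ge\mathcal E-3\eta$. Moreover,

$$U(z)\le y^2+q(x)+\eta-\eta|z|^2,\qquad U(x)\le\gamma_l+\eta-\eta x^2\quad(x\text{ real, near }J_l).\tag{D.3}$$

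**Step 2: an entire function.** Let $b$ be a smooth cutoff that equals one for $|z|\le1/(2N)$, vanishes for $|z|\ge1/N$, and has $|\nabla b|\le CN$. Apply Hörmander's theorem with $\Phi=NU$ and $f=z^{-1}\partial b/\partial\bar z$.

Then $G=b-zv$ is entire. Since $v$ is holomorphic near the origin, $G(0)=1$. Also,

$$\int|G|^2e^{-NU}(1+|z|^2)^{-3}\le CN^2e^{-NU(0)}.$$

On the disc of radius $N^{-1}(1+|z|)^{-2}$ about $z$, the function $NU$ varies by $O(1)$. The mean value inequality on this disc gives

$$|G(z)|^2\le CN^4(1+|z|)^{10}e^{N\{U(z)-U(0)\}}.\tag{D.4}$$

Replacing $G(z)$ by $\{G(z)+\overline{G(\bar z)}\}/2$, we may assume that $G$ is real on $\mathbb R$.

Define

$$g(t)=t\,G(t/T)^2 .$$

Then $tg(t)\ge0$ on $\mathbb R$. By (D.4) and the Schwarz lemma, $|G(z)^2-1|\le CN^5|z|$ for $|z|\le1/N$. Hence $|g(t)-t|\le|t|/T$ for $|t|\le h$.

By (D.3) and (D.4),

$$|g(Tz)|+|Tz\,g(Tz)|\le r^{\mathcal E-5\eta-y^2-q(x)+\eta|z|^2/2}.\tag{D.5}$$

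In the same way, $|tg(t)|\le r^{\mathcal E-5\eta-\gamma_l}$ for real $t$ with $\operatorname{dist}(t,TJ_l)\le1$.

**Step 3: deconvolution.** Put

$$\psi(t)=\int g(t+iy)\varphi(y)\,dy .$$

By (D.5), $\psi$ is entire, is real on $\mathbb R$, and satisfies $|\psi(t)|\le e^{C(T^2+|t|^2)}$ on $\mathbb C$. The planar Gaussian law is rotation invariant, so the mean value property gives $\psi*\varphi=g$. Integration by parts gives

$$\chi(t)=\int(t+iy)\,g(t+iy)\varphi(y)\,dy .$$

For real $t$, the decay in (D.5) lets us move the line of integration to any $\operatorname{Re}z=x$:

$$\psi(Tt)=\frac T{\sqrt{2\pi}}\int g(Tz)\,e^{N(z-t)^2}dy .$$

The same formula holds for $\chi$, with $Tz\,g(Tz)$ in place of $g(Tz)$. Choose $x$ as in Lemma 2(b). Then

$$|\psi(Tt)|+|\chi(Tt)|\le Cr^{\mathcal E-5\eta-w(t)+\eta x^2/2}.$$

Since $|x-t|\le\sqrt2$, it follows that $\psi$ and $\chi$ are at most $e^{-cT^4}$ on $\mathbb R\setminus(-T^2,T^2)$.

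**Step 4: polynomial approximation.** Take the Taylor polynomial of $\psi$ of degree $\lfloor T^5\rfloor$. By Cauchy's estimates on the circle of radius $3T^2$, it approximates $\psi$ and $\psi'$ on $[-T^2,T^2]$ within $e^{CT^4}2^{-T^5}$.

Its values and first derivatives at $\pm T^2$ are at most $e^{-cT^4}$, because $\psi'=t\psi-\chi$. Subtract their cubic Hermite interpolant and extend by zero. This gives $\psi^\circ\in\mathcal F$ with

$$\|\psi^\circ-\psi\|_\infty+\|\chi^\circ-\chi\|_\infty\le r^3 .$$

By (2.1), both $g(t)$ and $tg(t)$ change by at most $r^3$. Since $D\ge r$, all the claims follow. ∎

**Lemma 7.** *On the event of Lemma 4, for all $s'$-sparse $\beta$ with $\|\Delta\|\le h/T^2$,*

$$B_{\tau^\circ}(\psi^\circ,\beta)\le C\|\Delta\|^2+Dr^{-o(1)}.$$

*Proof.* Let $f$ be $\psi^\circ$ or $\chi^\circ$. We have $\tau^\circ\le2\tau_*$, $w\le\kappa$ and $\mathcal E\le\kappa$. So (D.2) gives $\tau^\circ(1+\|f\|_\infty)\le Dr^{-o(1)}$.

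Next we bound $S$. Let $I=\{i:|a_i|>h\}$, so that $|I|\le d$. For $i\in O_l\setminus I$, the definition of $w$ gives

$$f(\zeta_i+y)^2\le D^2\min\big\{r^{-4},\ r^{-2-\gamma_l}e^{(|y|+1)^2/2}\big\}.$$

Integrate against $\varphi(y)$, using the second bound for $|y|\le3T$ and the first elsewhere. Since $e^{CT}=r^{-o(1)}$, we obtain $(f^2*\varphi)(\zeta_i)\le D^2r^{-2-\gamma_l-o(1)}$.

For $i\notin O\cup I$, the same calculation applies with $0$ in place of $\gamma_l$. For $i\in I$, use the bound $D^2r^{-4}$. Averaging over $i$ gives $rS\le Dr^{-o(1)}$.

By Lemma 4, both $r\hat S$ and $|n^{-1}\sum_iZ_i|$ are at most $Dr^{-o(1)}$. It remains to bound the average of $|\zeta_ig^\circ(\zeta_i)|$.

- For $i\notin O\cup I$, the term is at most $2a_i^2+r^2$, by (2.2).
- For $i\in O_l\setminus I$, it is at most $Dr^{-\gamma_l}$, by (D.2).
- For $i\in I$, it is at most $\|\chi^\circ\|_\infty\le Dr^{-2}$.

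The average is therefore at most $C\|\Delta\|^2+Dr^{-o(1)}$. ∎

### D.4 Conclusion

Work on the events of Theorem 1 and Lemma 4. Put $b_0=|O_0|/(2c_0n)$. The set $O_0$ meets only those $O_l$ with $0\in J_l$. So Lemma 2(c) gives $b_0\le r^{\mathcal E-o(1)}$.

Until a run is aborted, its iterates satisfy $\|\Delta\|\le2T^{-25}$, and Lemmas 5 and 7 apply to them.

**Validity.** Let $\tau\ge\tau^\circ$. Iterate Lemma 5 over the last $t_0$ steps, and use $(1-2c_0)^{t_0}\le r^2\le B_\tau$. This gives

$$\|\beta_\tau-\beta^*\|\le D_\tau+b_0 .\tag{D.6}$$

For an aborted run, (D.6) is trivial.

**Size of $D_{\tau^\circ}$.** In the run with $\tau=\tau^\circ$, the objective of $\psi^t$ is at most that of $\psi^\circ$. We also have $CT^{23}\|\Delta\|^2\le c_0\|\Delta\|$. Lemmas 5 and 7 thus give

$$\|\beta^{t+1}-\beta^*\|\le(1-c_0)\|\beta^t-\beta^*\|+Dr^{-o(1)}.$$

By induction, the error at step $t$ is at most $(1-c_0)^te^{-T/50}+Dr^{-o(1)}$. So this run is never aborted, and Lemma 7 gives $D_{\tau^\circ}\le Dr^{-o(1)}$.

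Under the hypothesis of Corollary 1 we have $b_0=0$. Since $\delta$ is arbitrary, that corollary follows.

**Selection of $\tau$.** By (D.6), $Q(\hat\tau)\le Q(\tau^\circ)\le2D_{\tau^\circ}+2b_0$.

If $\hat\tau\ge\tau^\circ$, then (D.6) gives $\|\tilde\beta-\beta^*\|\le Q(\hat\tau)+b_0$. If $\hat\tau<\tau^\circ$, then the definition of $Q$ gives $\|\tilde\beta-\beta_{\tau^\circ}\|\le Q(\hat\tau)+D_{\tau^\circ}$. In both cases,

$$\|\tilde\beta-\beta^*\|\le4D_{\tau^\circ}+3b_0\le r^{\mathcal E-\delta-o(1)}.$$

This proves Theorem 2. Corollary 2 follows from $|\widehat S\triangle\operatorname{supp}(\beta^*)|\le4\|\tilde\beta-\beta^*\|^2/\beta_{\min}^2$. ∎

## Appendix E. Proof of the Minimax Lower Bounds

Fix $\delta\in(0,1)$. Put

$$V=r^{-\mathcal E-\delta},\qquad f(Tt)=\frac{r^{2w(t)}}{1+t^2},\qquad J_l^-=\{t:|t|\ge1,\ [t-1,t+1]\subset TJ_l\}.$$

Each set $J_l^-/T$ consists of one or two intervals whose lengths are bounded below. Every point of $J_l$ is within $2/T$ of this set.

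Let $\mathcal H$ be the real Hilbert space with norm $\|e\|_{\mathcal H}^2=\int e^2/f$. It contains $\varphi'$ and every translate $\varphi_a=\varphi(\cdot-a)$.

### E.1 Shifts can imitate a translation

**Lemma 8.** *There are finitely supported signed measures $\mu_l$ on $J_l^-$ with $|\mu_l|(\mathbb R)\le\epsilon_lV$, and a function $e$ with $\|e\|_{\mathcal H}\le V$, such that*

$$\varphi'=\sum_l\{\mu_l*\varphi-\mu_l(\mathbb R)\varphi\}+e.\tag{E.1}$$

*Proof.* The possible right sides of (E.1) form a convex subset of $\mathcal H$ with nonempty interior. Suppose that $\varphi'$ lies outside it for infinitely many $n$.

By separation, there is a nonzero $\psi\in L^2(f\,dt)$ for which the entire function $g(z)=\int\psi(t)\varphi(t-z)\,dt$ satisfies

$$|g'(0)|\ge V\Big\{\|\psi\|_{L^2(f)}+\sum_l\epsilon_l\sup_{J_l^-}|g-g(0)|\Big\}.$$

Normalize $\psi$ so that the expression in braces equals one. Cauchy–Schwarz gives

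$$|g(Tz)|^2\le Tr^{-2y^2}\int(1+t^2)\,r^{2(t-x)^2-2w(t)}dt\le CT(1+x^2)\,r^{-2y^2-2q(x)}.$$

For the last step, use the definition of $q$ where $|t-x|\le2$, and use $w\le2$ elsewhere.

Let $G(z)=\{g(Tz)-g(0)\}/(Tz)$ and $u=N^{-1}\log|G|$. Then $u$ is subharmonic and $u(0)\ge\mathcal E+\delta$.

Since $q\ge q(0)$, we have $u\le y^2+q(x)+o(1)$ uniformly for $|Tz|\ge1$. The maximum principle extends this bound to $|Tz|<1$.

On $J_l^-/T$ we have $|G|\le1/\epsilon_l$. Lemma 3 therefore gives $u\le\gamma_l+o(1)$ on all of $J_l$.

Hence $u-\delta/2$ is admissible for large $n$. Its value at the origin exceeds $\mathcal E$, a contradiction. ∎

### E.2 The contaminated laws

Put $a_0=r^\delta/V=r^{\mathcal E+2\delta}$ and $\bar c=\sum_l\mu_l(\mathbb R)$. Then $|\bar c|a_0\le r^\delta$.

Write $\mu^v$ for the translate of a measure $\mu$ by $v$. Let $\nu_l^0$ be the probability measure on $J_l^-$ with density proportional to $1/(1+t^2)$. For $|a|\le a_0$, define

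$$\mu_{l,a}=\int_0^ae^{-\bar cv}\mu_l^v\,dv,\qquad \nu_l=2\int_{-a_0}^{a_0}|\mu_l|^v\,dv+\frac{\epsilon_l}T\nu_l^0 .$$

Then $|\mu_{l,a}|\le\nu_l$ and $\nu_l(\mathbb R)=o(\epsilon_l)$. With $\pi_0=1-\sum_l\nu_l(\mathbb R)$ and $\delta_a$ the point mass at $a$, set

$$\Pi_a=\pi_0e^{-\bar ca}\delta_a+\sum_l(\pi_0\mu_{l,a}+\nu_l).$$

This is a probability measure, because $\sum_l\mu_{l,a}(\mathbb R)=1-e^{-\bar ca}$. Its $l$th summand has mass $o(\epsilon_l)$. That summand is supported on points $a+\theta$ with $\theta\in TJ_l$ and $|\theta|\ge1/2$.

Let $p_a=\Pi_a*\varphi$ and $E=p_a-p_0$. Differentiating $e^{-\bar cv}\varphi_v$ in $v$ and using (E.1), we find

$$E=-\pi_0\int_0^ae^{-\bar cv}\,e(\cdot-v)\,dv .$$

By Lemma 2(a), translation by at most $a_0$ changes $f$ by a factor $1+o(1)$. Hence $\|E\|_{\mathcal H}\le4r^\delta$.

Let $W=\{t:w(t/T)=\kappa\}$. We claim that $f\le r^{2-o(1)}p_0$ outside $W$.

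Where $w(t)=1+t^2/2$, this follows from $p_0\ge\pi_0\varphi$. Where the $l$th term of $w$ is active, $\operatorname{dist}(t,J_l)\le\sqrt2$. Integrating over the nearest unit interval in $J_l^-$ then gives

$$(\nu_l^0*\varphi)(Tt)\ge\frac{r^{\operatorname{dist}(t,J_l)^2+o(1)}}{1+t^2}.$$

Together with $p_0\ge(\epsilon_l/T)\,\nu_l^0*\varphi$, this proves the claim.

The claim and Cauchy–Schwarz yield

$$\int_{W^c}\frac{E^2}{p_0}\le r^{2+\delta},\qquad\int_W|E|\le4r^{\delta+\kappa}\sqrt{\pi T}\le r^{\delta/2}\tau_* .\tag{E.2}$$

We now construct a density $\tilde p_a$ with

$$\operatorname{TV}(\tilde p_a,p_a)\le r^{\delta/2}k/n,\qquad\operatorname{KL}(\tilde p_a\|p_0)\le Cr^{2+\delta/2}.\tag{E.3}$$

In both cases below, we bound the Kullback–Leibler divergence by the chi-squared divergence.

*Case $k\ge d$.* Start from $E\mathbf 1_{W^c}$. Scale down its positive or its negative part so that the integral becomes zero, and add the result to $p_0$. This gives a density lying pointwise between $p_0$ and $p_a$. It satisfies (E.3) by (E.2).

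*Case $k<d$.* Here $\tau_*=r^2$, and we take $\tilde p_a=p_a$. We have $|E|\le p_0+2\pi_0\varphi_a$ and $p_0\ge\pi_0\varphi$.

For $|t|\le1/a_0$, these give $|E|\le7p_0$. For $|t|>1/a_0$, they give $E^2/p_0\le|E|+2\varphi_a+4\varphi_a^2/\varphi$. The last two terms integrate over that region to less than $r^3$. Thus $\int_WE^2/p_0\le7\int_W|E|+r^3$, and (E.3) follows.

Finally, for $|a|>a_0$, let $\Pi_a$ be the translate of $\Pi_0$ by $a$, and let $\tilde p_a=p_a=\Pi_a*\varphi$. Convexity gives $\operatorname{KL}(\tilde p_a\|p_0)\le a^2/2$.

### E.3 Proof of Theorems 3 and 4

Let $\beta$ be $s$-sparse with $\|\beta\|\le r^{\mathcal E+3\delta}=r^\delta a_0$. Given $X$, draw $X_i\beta+\theta_i^*$ from $\Pi_{X_i\beta}$, independently over $i$, and add independent noise $\xi_i$. Choose $\omega_i$ by a maximal coupling so that $Y_i$ has density $\tilde p_{X_i\beta}$. Call the resulting law $\mathbf P_\beta$.

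By Markov's inequality, all budgets are respected with probability $1-o(1)$. Reset $\theta^*$ or $\omega$ to zero when it violates its budgets. This keeps $\xi$ independent of $(X,\theta^*)$. It therefore gives a law in $\mathcal M$ within total variation $o(1)$ of $\mathbf P_\beta$, uniformly in $\beta$.

Let $\mathbf Q$ be the law under which the $Y_i$ are i.i.d. with density $p_0$ and independent of $X$. By (E.3) and Assumption 1,

$$\operatorname{KL}(\mathbf P_\beta\|\mathbf Q)\le Cnr^{2+\delta/2}+n\,\mathbf E\{(X_1\beta)^2\mathbf 1(|X_1\beta|>a_0)\}=o(d).$$

Consider any finite family of such vectors whose log-cardinality is at least $cd$ and tends to infinity. By Fano's inequality, every rule for identifying $\beta$ within the family errs with average probability tending to one.

**Selection.** For $p\ge4s$, Lemma 4.10 of Massart (2007) provides at least $\exp\{0.23\,s\log(p/s)\}$ binary vectors with exactly $s$ ones and pairwise Hamming distances above $s/2$. Multiply them by $\beta_{\min}$, and take $3\delta<\alpha-\mathcal E$. A selector with at most $s/4$ errors identifies the vector. Since $d\to\infty$, this proves Theorem 4.

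**Estimation.** The $s$-sparse unit ball contains a $1/T$-separated set with log-cardinality at least $\max(cd,\log T)$. Indeed, a volume argument on a fixed support gives $T^s$ points, which suffices when $p<4s$. When $p\ge4s$, take the larger of this set and the normalized binary family.

Scale this set by $r^{\mathcal E+3\delta}$. Every estimator then has error at least $r^{\mathcal E+3\delta}/(2T)$ with worst-case probability tending to one. Since $\delta$ is arbitrary, Theorem 3 follows. ∎

## Appendix F. Proof of Proposition 2

We have $\kappa\wedge1\le q\le\max w$, and $w\equiv\kappa$ when $\kappa\le1$. So it suffices to show that (3.2) equals $\mathcal S(a)$ when $q$ is replaced by a constant $a>\gamma$.

Put $v(z)=\{u(\sqrt{a-\gamma}\,z)-a\}/(a-\gamma)$ and $\rho'=\rho/\sqrt{a-\gamma}$. The constraints become

$$v\le y^2\ \text{ on }\mathbb C,\qquad v(x)\le-1\ \text{ for real }|x|\ge\rho' .$$

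We must show that $\sup v(0)=F(\pi\rho'/2)-1$. The supremum is nondecreasing in $\rho'$ and at most zero. We may therefore assume that $\pi\rho'/2=\sin\alpha$ with $0<\alpha<\pi/2$.

**Upper bound.** We test $v$ on an analytic disc, in the manner of Poletsky (1991). For $|\zeta|<1$, let

$$\Phi(\zeta)=\frac{4\cos\alpha}\pi\,\frac\zeta{1-\zeta^2}\,\arctan\Big(\tan\alpha\,\frac{1-\zeta^2}{1+\zeta^2}\Big).$$

The argument of the arctangent has positive real part, so $\Phi$ is holomorphic, and $\Phi(0)=0$. It extends continuously to the circle, apart from four logarithmic singularities.

At $\zeta=e^{i\phi}$, put $t=\tan\alpha\tan\phi$.

- If $|t|<1$, then $\Phi=\frac{2\cos\alpha}{\pi\sin\phi}\operatorname{artanh}t$. This is real, with modulus at least $\frac2\pi\sin\alpha=\rho'$. These angles form a fraction $1-2\alpha/\pi$ of the circle.
- If $|t|>1$, the arctangent has real part $\pi/2$, so $\operatorname{Im}\Phi=\cos\alpha/\sin\phi$.

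The function $v\circ\Phi$ is subharmonic and at most $|\Phi|^2$, whose radial supremum is integrable. The mean value inequality, upper semicontinuity and Fatou's lemma give

$$v(0)\le-\Big(1-\frac{2\alpha}\pi\Big)+\frac2\pi\int_{\pi/2-\alpha}^{\pi/2}\frac{\cos^2\alpha}{\sin^2\phi}\,d\phi=\frac2\pi(\alpha+\sin\alpha\cos\alpha)-1=F(\sin\alpha)-1 .$$

**Lower bound.** Fix an integer $K$. Put $b=\rho'/(K+1)$ and $V_j=1-(\pi jb/2)^2$. For $\Lambda\ge\pi/b$, define

$$P(t)=\Big(\frac{\sin\Lambda bt}{\Lambda bt}\Big)^2\prod_{j=1}^K\cosh^2\Big(\Lambda b\sqrt{V_j-t^2}\Big),\qquad G(z)=\int_{-1}^1P(t)e^{2i\Lambda tz}dt .$$

The function $P$ is entire of exponential type $2\Lambda\rho'$ and is nonnegative on $\mathbb R$. Its first factor has integral at most one. For real $t$, the product is at most

$$\exp\Big\{2\Lambda\int_0^\infty\sqrt{(1-t^2-\pi^2x^2/4)_+}\,dx\Big\}=e^{\Lambda(1-t^2)_+}.$$

Hence $|G(z)|\le e^{\Lambda(1+y^2)}$.

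By the Paley–Wiener theorem, $\int_{\mathbb R}P(t)e^{2i\Lambda tx}dt=0$ for real $|x|\ge\rho'$. For such $x$, we get $|G(x)|\le\int_{|t|>1}P\le1$.

So $v=\Lambda^{-1}\log|G|-1$ satisfies both constraints. Restricting the integral for $G(0)$ to $|t|\le1/\Lambda$ shows that

$$\liminf_{\Lambda\to\infty}v(0)\ge2b\sum_{j=1}^K\sqrt{V_j}-1 .$$

As $K\to\infty$, the right side tends to $2\int_0^{\rho'}\sqrt{1-\pi^2x^2/4}\,dx-1=F(\pi\rho'/2)-1$. ∎
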